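# The efficiency attainable by closed-form estimators for length-biased and right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a survival probability at a fixed time from length-biased data whose residual lifetimes are independently right-censored. Suppose that the lifetime $T^0$ has a finite mean, that its distribution is continuous except possibly at its upper endpoint, and that not all subjects are censored at entry. The information bound is then finite exactly when $E(1/T^0)<\infty$. We give one explicit estimator, built from a fixed number of sums, integrals and exponentials, whose asymptotic variance is at most $1.00005$ times the bound in all these cases. No constant has this property for the estimator of Huang and Qin (2011). A variant using a finite continued fraction attains the bound, without iteration. We also show that a fixed smooth formula cannot close the remaining gap. For smooth positive lifetime densities on a compact interval away from zero, and nontrivial piecewise smooth censoring, every consistent estimator given by a finite formula in smooth functions, linear comparisons, sample averages and integrals is inefficient on an open dense set of lifetime distributions.

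## 1 Introduction

A prevalent cohort recruits subjects who already have a disease and follows them until death or loss. When onsets occur at a constant rate, a lifetime enters the sample with probability proportional to its length, and recruitment is uniform over it. This yields length-biased and right-censored (LBRC) data. They can be analysed with the product-limit estimator of Tsai, Jewell and Wang (1987), the TJW estimator, which ignores the information in the truncation times.

Two lines of work recover that information. The first uses the nonparametric maximum likelihood estimator. Without censoring it is explicit (Cox, 1969). With censoring it is computed by iteration (Vardi, 1989). Its limit theory is due to Vardi and Zhang (1992) for multiplicative censoring, and to Asgharian and Wolfson (2005) for LBRC data with bounded support and a restriction on the censoring. Asgharian, Carone and Fakoor (2012) point out that its covariance is not available explicitly, even under multiplicative censoring.

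The second line looks for simple estimators that lose little. It includes Luo and Tsai (2009), Huang and Qin (2011) and Fan *et al.* (2020); see also Gill and Keiding (2010). Huang and Qin put a pooled Kaplan–Meier estimator inside the TJW formula and reported a small loss of efficiency. Shi, Chen and Zhou (2014) gave a strong representation of that estimator, with an influence function made of nested integrals.

This raises the question of how much efficiency estimators of this kind can guarantee, and whether further nesting can remove the loss. We answer it for the survival probability at a fixed time.

Theorem 2.1 gives a non-iterative estimator that attains the information bound whenever the bound is finite, under the sampling assumptions (A1) and (A2) below. It needs no density, bounded support or further tail condition. Theorem 2.2 gives closed-form estimators whose loss decreases doubly exponentially in the number of nested integrals, with constants that do not depend on the lifetime distribution, the censoring distribution or the time. By contrast, the worst-case efficiency of the TJW and Huang–Qin estimators is zero. Theorem 2.3 and Corollary 2.1 show, for smooth compactly supported models with censoring, that no fixed smooth formula is efficient on an open set of distributions.

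Several tools come from other subjects. Our boundary problem is that of a vibrating string, for which continued fractions and two-sided estimates are classical (Kac and Krein, 1974; Kasahara, 1975). The recursion (2.3) is Newton's method for a Riccati equation (Bellman and Kalaba, 1965). Nested commutators are the obstruction in Arnold's proof of Abel's theorem (Alekseev, 2004) and in the theory of cascades of integrators (Krener, 1977; Heo *et al.*, 2026). Our formulas may contain multiple integrals and comparisons between sums of observations, which we control through tree-depth (Nešetřil and Ossona de Mendez, 2006).

Section 2 gives the notation, the estimators and the main results. The lemmas used in their proofs are in Section 3.

## 2 Notations and Main Results

Let $T^0$ have distribution function $F$, survival function $S$, cumulative hazard $\Lambda$ and upper endpoint $\tau\le\infty$. A sampled subject has lifetime $T$, truncation time $A$, residual lifetime $V=T-A$ and residual censoring time $C$. We observe $n$ independent copies $Z_i=(a_i,y_i,\delta_i)$ of $Z=(A,Y,\Delta)$, where $Y=A+\min(V,C)$ and $\Delta=I(V\le C)$. The following two assumptions hold throughout.

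(A1) $F(0)=0$, $F$ is continuous on $[0,\tau)$, and $\mu=ET^0<\infty$. The law of $T$ is $x\,dF(x)/\mu$, and given $T$, $A$ is uniform on $(0,T)$.

(A2) $C$ is independent of $(A,T)$, and its distribution function $G$ satisfies $G(0)<1$.

The third assumption will be seen to be necessary.

(A3) $\int x^{-1}dF(x)<\infty$.

Fix $t$ with $0<F(t)<1$. For bounded $h$, the submodel $dF_\varepsilon\propto(1+\varepsilon h)dF$ has score $Bh-E(Bh)$, where $Bh=E\{h(T)\mid Z\}$. Along it, $S(t)$ has derivative $\dot S_h=\int\{I(x>t)-S(t)\}h\,dF$. The information bound is
$$\sigma_*^2=\sup_h\{2\dot S_h-\operatorname{Var}(Bh)\}.\tag{2.1}$$

Put $w(x)=\int_0^x\{1-G(y)\}dy$. For $x<\tau$, the truncation distribution, the risk probability and the TJW variance function are
$$dF_A=\frac{S(x)}{\mu}dx,\qquad R(x)=P(A<x\le Y)=\frac{S(x)w(x)}{\mu},\qquad c(x)=\int_0^x\frac{d\Lambda}{R}.$$
Under (A3), $c(x)<\infty$. We identify increasing functions with measures, and write $c(x,y)$ and $c(x,y]$ for the masses of intervals. Set $1/0=0$, and let
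$$\bar R(x)=\frac1n\sum_i I(a_i<x\le y_i),\qquad \bar N(x)=\frac1n\sum_i\delta_iI(y_i\le x),\qquad b_n=\inf\{x>t:\bar R(x)<n^{-1/4}\}.$$
On $[0,b_n)$ define
$$\hat\Lambda(x)=\int_0^x\frac{d\bar N}{\bar R},\qquad \hat c(x)=\int_0^x\frac{d\bar N}{\bar R^2},\qquad d\hat F_A=\frac{e^{-\hat\Lambda(x)}dx}{\int_0^{b_n}e^{-\hat\Lambda(y)}dy}.$$

We correct $\hat\Lambda(t)$ by the sample mean of a function of the truncation times. The construction applies to any *finite pair* $(c,m)$ on an interval $[0,b)$ with $b>t$. This means that $c$ is a finite measure without atoms at $0$ or $t$, and $m$ is a finite atomless measure that charges every subinterval. Write $x^*=t$ for $x<t$ and $x^*=b$ for $x\ge t$. Define
$$\rho_0(x)=3\int_{(x,x^*)}\frac{dc(y)}{\{1+c(x,y)\,m(x,y)\}\{1+c(x,y]\,m(x,y)\}},\tag{2.2}$$
$$\rho_{j+1}(x)=\int_{(x,x^*)}\exp\Big\{-2\int_x^y\rho_j\,dm\Big\}\{dc(y)+\rho_j^2(y)\,dm(y)\}.\tag{2.3}$$
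Let $\rho_\infty$ be the bounded solution of
$$\rho(x)=c(x,x^*)-\int_x^{x^*}\rho^2\,dm.\tag{2.4}$$
For $\rho$ equal to any of these functions, put
$$\Gamma(x)=\exp\Big\{-\int_x^{x^*}\rho\,dm\Big\},\qquad J_1=\int_0^t\Gamma^2dm,\qquad J_2=\int_t^b\Gamma^2dm,$$
$$\lambda=\frac{J_2}{\Gamma^2(t)+\rho(t)J_2},\qquad k_1=\frac{1-\Gamma(0)}{J_1+\lambda},\qquad k_2=\frac{\lambda k_1\Gamma(t)}{J_2},$$
and define $Q$ and $H$ by
$$\begin{aligned}\Gamma(x)Q(x)&=\Gamma(0)+k_1\int_0^x\Gamma^2dm,& H&=k_1\Gamma-\rho Q&&\text{on }[0,t),\\ \Gamma(x)Q(x)&=-k_2\int_x^b\Gamma^2dm,& H&=k_2\Gamma-\rho Q&&\text{on }[t,b).\end{aligned}\tag{2.5}$$
Both are set to zero on $[b,\infty)$.

Let $\hat H_j$ be the function $H$ obtained from $\rho_j$ for the pair $(\hat c,\hat F_A)$ on $[0,b_n)$, with $\hat H_j=0$ if $b_n=t$. Our estimators are
$$\hat S_j(t)=\exp\Big\{-\hat\Lambda(t)+\frac1n\sum_{i=1}^n\hat H_j(a_i)\Big\},\qquad j=1,2,\dots,\infty.\tag{2.6}$$
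For finite $j$, no equation has to be solved. For $j=\infty$, let $y_{(1)}<\dots<y_{(k)}$ be the death times in $(x,x^*)$ and $y_{(0)}=x$. With $\gamma_i=\hat c\{y_{(i)}\}$ and $\pi_i=\hat F_A(y_{(i-1)},y_{(i)})$, the solution of (2.4) is
$$\hat\rho_\infty(x)=\cfrac1{\pi_1+\cfrac1{\gamma_1+\cfrac1{\ddots+\cfrac1{\pi_k+1/\gamma_k}}}},$$
and it is zero if $k=0$. It is computed in one backward pass through the data.

To describe the limits, consider the boundary problem
$$H(x)=H(0)+\int_0^xQ\,dc,\qquad Q(x)=I(x<t)+\int_0^xH\,dm,\qquad \int_0^bH\,dm=0.\tag{2.7}$$
Put $dc_j=dc+(\rho_j-\rho_{j-1})^2dm$ and $c_\infty=c$. For the population pair $(c,F_A)$ on $[0,\tau)$, let $(H_j,Q_j)$ be the bounded solution of (2.7) with $c_j$ in place of $c$. It exists and is unique by Lemma 3.3, even when $c(\tau-)=\infty$. Finally, let
$$M(x)=\Delta I(Y\le x)-\int_0^xI(A<y\le Y)\,d\Lambda(y),\qquad \zeta_j(Z)=\int_{[0,\tau)}\frac{Q_j}{R}\,dM-H_j(A),$$
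$$\mathcal E(q)=\int q^2dc+\int\Big(\frac{dq}{dm}\Big)^2dm .$$
The derivative is taken separately on the two sides of $t$, and $\mathcal E(q,q')$ is the associated bilinear form.

***Theorem 2.1.*** Suppose that (A3) holds. For each $j=1,2,\dots,\infty$,
$$\hat S_j(t)-S(t)=-\frac{S(t)}n\sum_{i=1}^n\zeta_j(Z_i)+o_P(n^{-1/2}).\tag{2.8}$$
The estimator is regular and asymptotically normal with variance $\sigma_j^2=S^2(t)\mathcal E(Q_j)$. Moreover, $\hat S_\infty(t)$ is efficient, and
$$\sigma_\infty^2=\sigma_*^2=S^2(t)\{H_\infty(t)-H_\infty(0)\}.$$
If (A3) fails, then $\sigma_*^2=\infty$.

***Proof of Theorem 2.1.*** Write $U=\hat\Lambda-\Lambda$ and $\bar U(x)=\int_0^xR^{-1}d\bar M$, where $\bar M$ is the sample mean of $M$. By Lemmas 3.1 and 3.2, $\int\hat H_je^{-U}dF_A=0$. Hence
$$-\log\hat S_j(t)-\Lambda(t)=U(t)+\int_0^{b_n}\hat H_j(e^{-U}-1)\,dF_A-\Big\{\frac1n\sum_i\hat H_j(a_i)-\int\hat H_j\,dF_A\Big\}.\tag{2.9}$$
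Apply Lemma 3.3 along almost surely convergent subsequences, as Lemma 3.4 permits. Then $\hat H_j\to H_j$ in $L_2(F_A)$ in probability, and $\hat c_j(t)=O_P(1)$. By (3.2), the supremum and the total variation of $\hat H_j$ are $O_P(1)$. Uniformly bounded functions of uniformly bounded variation form a Donsker class. So the term in braces is $n^{-1}\sum_iH_j(a_i)+o_P(n^{-1/2})$ (van der Vaart, 1998, Lemma 19.24).

Fix $\beta\in(t,\tau)$. By Lemma 3.4, the part over $[0,\beta]$ of the first integral in (2.9) is $-\int_0^\beta H_j\bar U\,dF_A+o_P(n^{-1/2})$.

For the remaining part, put $p=\hat F_A(\beta,b_n)$. By (3.2), the measure $\hat H_j\,d\hat F_A$ on $(\beta,b_n)$ is nonnegative. Since $d\hat c\le d\hat c_j$, it gives the set $\{x:\hat c(t,x]>z\}$ mass at most $\hat c_j(t)\min(p,1/z)$. Integration in $z$ yields
$$\int_\beta^{b_n}\{1+\hat c(t,x]\}^{2/3}\hat H_j(x)\,d\hat F_A(x)\le\hat c_j(t)(p+3p^{1/3}).$$
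With (3.5), this bounds the remaining part by $O_P(n^{-1/2})F_A(\beta,\tau)^{1/3}$, uniformly in $\beta$. The displayed inequality also holds for the population, and $nE\bar U^2(x)=c(x)$. Thus $\sqrt n\,E\int_\beta^\tau H_j|\bar U|\,dF_A\to0$ as $\beta\uparrow\tau$, uniformly in $n$. It follows that (2.9) equals
$$\bar U(t)-\int H_j\bar U\,dF_A-\frac1n\sum_iH_j(a_i)+o_P(n^{-1/2}).$$
The paths of $\bar U$ have finite variation on $[0,\tau)$, and $\int_x^\tau H_j\,dF_A=I(x<t)-Q_j(x)$. By Fubini's theorem the first two terms add up to $\int Q_j\,d\bar U$.

Integration by parts in (2.7) gives
$$\int Q_j^2\,dc_j+\int H_j^2\,dF_A=H_j(t)-H_j(0)<\infty.$$
Given $(A,C)$, $M$ is a martingale. Therefore $E(\zeta_j\mid C)=0$ and $E\zeta_j^2=\mathcal E(Q_j)$. This proves (2.8) and the normal limit.

We turn to efficiency. Let $g$ be bounded, with $\int|g|d\Lambda<\infty$ and $g(\tau)=0$. Put $L(x)=\int_0^xg\,d\Lambda$ and $h=g-L$. Then $\int_{(x,\infty)}h\,dF=-L(x)S(x)$, so
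$$Bh=\int g\,dM-L(A),\qquad \dot S_h=-S(t)L(t).$$
Conversely, every bounded $h$ with $\int h\,dF=0$ has this form, provided it is constant near $\tau$ when $F$ has no atom there: take $g(x)=h(x)-S(x)^{-1}\int_{(x,\infty)}h\,dF$. These scores are therefore dense in the tangent space. Now
$$E(\zeta_jBh)=\int Q_j\,dL+\int H_jL\,dF_A=L(t),$$
and $\zeta_j$ is orthogonal to the scores for $G$. So $-S(t)\zeta_j$ is a gradient, and $\hat S_j(t)$ is regular.

Take $g=Q_\infty R^{-1}I(1/k\le x\le\beta_k)$ with $\beta_k\uparrow\tau$. Then $L\to H_\infty-H_\infty(0)$ boundedly, and the scores converge to $\zeta_\infty$ in $L_2$. Hence $-S(t)\zeta_\infty$ is the canonical gradient, and $\sigma_\infty^2=\sigma_*^2$.

Finally, take $h(x)=-\mu S(t)x^{-1}I(\varepsilon<x\le t)$ in (2.1). Since $\operatorname{Var}(Bh)\le Eh^2(T)$, we obtain $\sigma_*^2\ge\mu S^2(t)\int_\varepsilon^tx^{-1}dF$. This diverges as $\varepsilon\downarrow0$ if (A3) fails. $\Box$

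Let $q=I(x<t)+\int_0^xh\,dF_A$, where $h\in L_2(F_A)$ has mean zero. If $\mathcal E(q)<\infty$, integration by parts gives $\mathcal E(Q_\infty,q-Q_\infty)=0$. Thus, over all such $q$,
$$\sigma_*^2=S^2(t)\min_q\mathcal E(q).\tag{2.10}$$

The next theorem gives the guarantee for the closed-form estimators.

***Theorem 2.2.*** For every $F$ and $G$ satisfying (A1)–(A3), every $t$ with $0<F(t)<1$, and every integer $j\ge1$,
$$1\le\frac{\sigma_j^2}{\sigma_*^2}\le1+\frac4{\{(6/5)^{2^{j-1}}-1\}^4}.$$
In particular, the ratio is below $1.034$ for $j=4$ and below $1.00005$ for $j=5$.

***Proof of Theorem 2.2.*** The lower bound follows from (2.10). For the upper bound, restrict $(c,F_A)$ to $[0,b)$ with $t<b<\tau$, and mark the resulting functions with a subscript $b$. Lemma 3.2 and (3.1) give
$$\mathcal E(Q_{j,b})\le(1+4\varepsilon_j^4)\{H_{\infty,b}(t)-H_{\infty,b}(0)\},\qquad \varepsilon_j=\{(6/5)^{2^{j-1}}-1\}^{-1}.$$
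Let $b\uparrow\tau$, and use Lemma 3.3, Fatou's lemma and Theorem 2.1. $\Box$

***Remark 1.*** The TJW and Huang–Qin estimators satisfy no such bound. Let $F$ have a smooth positive density on $[\tau_0,\tau]$, with $0<\tau_0<t<\tau<\infty$. Let $C\equiv\kappa<\tau_0/2$, and let $\kappa\to0$.

In (2.10), let $q$ fall linearly from 1 to 0 on $[0,\tau_0]$, rise linearly from 0 to 1 on $[t-\sqrt\kappa,t)$, and vanish elsewhere. This shows that $\sigma_*^2=O(\kappa^{-1/2})$.

On the other hand, $P(\Delta=1)=\kappa/\mu$. Given $\Delta=1$, $Y$ has law $F$ and is independent of $V$. On this event the TJW influence function for $\Lambda(t)$ is $I(Y\le t)/R(Y)+O(1)$, and $R$ has order $\kappa$ on $[\tau_0,t]$. The pooling of Huang and Qin affects only times up to $\kappa$, so on this event it adds a function of $V$ alone. Both variances are therefore at least of order $\kappa^{-1}$.

To show that the loss in Theorem 2.2 cannot be removed, we define closed forms broadly. "Smooth" means $C^\infty$. A *formula* $e(\xi;P)$ depends on finitely many real variables $\xi$ and on a probability measure $P$ with bounded support in $\mathbb R^3$. It is obtained by finitely many uses of the following rules.

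(F1) A variable is a formula, and so is $I\{\ell(\xi)\ge0\}$ for any affine function $\ell$.

(F2) If $e_1,\dots,e_k$ are formulas and $\Phi$ is any smooth function on $\mathbb R^k$, then $\Phi(e_1,\dots,e_k)$ is a formula.

(F3) If $e$ is a formula, so are $\int e(\xi,z;P)P(dz)$ and the integral of $e(\xi,x;P)\,dx$ over a fixed bounded interval.

The *depth* is the largest number of nested integrals. A formula $\Theta$ with no free variables defines the estimator $\Theta(P_n)$, where $P_n$ is the empirical measure. Quotients and logarithms are allowed when their arguments stay away from the singularity, because $\Phi$ can be changed outside the relevant range.

Fix $0<\tau_0<t<\tau<\infty$. Let $\mathcal S$ be either of two classes: the distributions with a smooth positive density $f$ on $[\tau_0,\tau]$, or those with such a subdensity and an atom at $\tau$. Give $\mathcal S$ the $C^\infty$ topology on $f$. Call $G$ *piecewise smooth* if the law of $\min(C,\tau)$ is a finite sum of point masses and of smooth densities on closed intervals. We fix such a $G$ and write $P_F$ for the law of $Z$. Formulas may depend on $G$, $\tau_0$, $t$ and $\tau$. For small $\phi\in C_c^\infty(t,\tau)$, define $F_\phi\in\mathcal S$ by $dF_\phi\propto dF+\phi\,dx$.

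***Theorem 2.3.*** Suppose that $G$ is piecewise smooth and $G(\tau-)>0$. Let $\Theta$ be a formula of depth $d$ with no free variables, and put $N=2^{8^d}$. For every $F\in\mathcal S$ there is $\phi\in C_c^\infty(t,\tau)$ such that
$$\liminf_{\varepsilon\to0}|\varepsilon|^{-N}\big|\Theta(P_{F_{\varepsilon\phi}})-\sigma_*^2(F_{\varepsilon\phi})\big|>0.$$
The set $\{F\in\mathcal S:\Theta(P_F)=\sigma_*^2(F)\}$ is closed and nowhere dense.

***Proof of Theorem 2.3.*** Choose $[\alpha,\beta]\subset(t,\tau)$ such that $G$ is smooth and positive near it, and let $\phi\in C_c^\infty(\alpha,\beta)$. Put $s(x)=S(x)+\int_x^\infty\phi$ and $\mu_\phi=\mu+\int x\phi$. The population pair of $F_\phi$ is
$$dm=\mu_\phi^{-1}s\,dx,\qquad dc=\mu_\phi w^{-1}d(1/s).$$
Restrict it to $[0,b)$, with $\beta<b<\tau$, and let $(H,Q)$ solve (2.7). By (2.5), $r=-\mu_\phi Q/H$ is positive on $[t,b)$, and $r(t)=\mu_\phi\lambda$. By (2.7),
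$$r'=-s+r^2(1/s)'/w,\qquad r(b-)=0.$$
These solutions increase with $b$, since they cannot cross, and they are bounded by $\mu_\phi$. As $b\uparrow\tau$ they converge to a positive solution $r$, which does not depend on $\phi$ on $[\beta,\tau)$. By (3.1) and Lemma 3.3,
$$\sigma_*^2(F_\phi)=\frac{s^2(t)}{s^2(0)}\Big[\rho_\infty(0)+\frac{\{1-\Gamma(0)\}^2}{J_1+r(t)/\mu_\phi}\Big].\tag{2.11}$$
Put $\eta=1/r+1/(sw)$. Since $w'=1-G$ almost everywhere, direct calculation gives
$$s'=-f-\phi,\qquad \eta'=s\eta^2-\frac{2\eta}w+\frac G{sw^2},\tag{2.12}$$
with values at $\beta$ that do not depend on $\phi$.

Apart from $r(t)$, the quantities in (2.11) depend on $\phi$ only through $\int\phi$ and $\int x\phi$, and they do so smoothly. Also $\Gamma(0)<1$, because $c(t)>0$. We can therefore solve (2.11) for $r(t)$, which gives
$$\eta(t)=\Xi\Big(\sigma_*^2(F_\phi),\int\phi,\int x\phi\Big)$$
for small $\phi$, with $\Xi$ smooth.

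Suppose that the first assertion fails. The difference in it is smooth in $\varepsilon$, so it is $O(\varepsilon^{N+1})$ for every $\phi$. Then $\eta(t)$ and $\Xi(\Theta(P_{F_\phi}),\int\phi,\int x\phi)$ have the same $N$th derivative at $\phi=0$ in every direction. By polarization, their kernels of order $N$, defined before Lemma 3.5, agree almost everywhere. By Lemma 3.5 the second kernel is $8^d$-simple. By Lemma 3.7 its iterated jump vanishes at all but finitely many points. By Lemma 3.8 the iterated jump of the first kernel vanishes nowhere. This is a contradiction.

It remains to show that the set is closed. If $F_k\to F$ in $\mathcal S$, then $dF_k/dF\to1$ uniformly. The densities of $c$ and $F_A$ then change by uniform factors $1+o(1)$, so $\sigma_*^2(F_k)\to\sigma_*^2(F)$ by (2.10). By induction on (F1)–(F3), a formula is continuous in total variation on measures with a common bounded support. Hence $\Theta(P_{F_k})\to\Theta(P_F)$. $\Box$

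***Corollary 2.1.*** Let $G$ be piecewise smooth. Let $\Theta$ be a formula with $\Theta(P_F)=S(t)$ for all $F$ in a nonempty open set $\mathcal U\subset\mathcal S$. For each $F\in\mathcal U$ there is a bounded mean zero function $\psi_F$ such that
$$\Theta(P_n)-S(t)=\frac1n\sum_{i=1}^n\psi_F(Z_i)+O(n^{-1}\log\log n)\quad a.s.$$
If $G(\tau-)>0$, then $E\psi_F^2>\sigma_*^2(F)$ on an open dense subset of $\mathcal U$. If $G(\tau-)=0$, there is a formula that is efficient throughout $\mathcal S$.

***Proof of Corollary 2.1.*** Lemma 3.6 gives the representation, with $\psi_F$ equal to the centred formula $\dot\Theta(\cdot;P_F)$. So $E\psi_F^2$ is itself a formula evaluated at $P_F$.

Differentiate $\Theta(P_F)=S(t)$ along $dF_\varepsilon\propto(1+\varepsilon h)dF$ with $h$ smooth. This gives $E(\psi_FBh)=\dot S_h$. Smooth functions are dense in $L_2(F)$, so $E\psi_F^2\ge\sigma_*^2$ by (2.1). Theorem 2.3 makes the inequality strict on an open dense set.

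If $G(\tau-)=0$, nothing is censored. Cox's estimator $\sum_iy_i^{-1}I(y_i>t)/\sum_iy_i^{-1}$ is then a formula whose influence function is a score, so it is efficient. $\Box$

***Remark 2.*** The conclusion on efficiency applies to any estimator equal to $\Theta(P_n)+o_P(n^{-1/2})$ on $\mathcal U$. Near each $F\in\mathcal S$ this includes the TJW and Huang–Qin estimators, whose products equal exponentials of sums up to $O(n^{-1})$. When $F$ has an atom at $\tau$, it also includes $\hat S_j(t)$ for finite $j$, because $b_n=\tau$ with probability tending to one. It does not cover expressions that are singular at the distributions considered, or whose depth or smooth ingredients change with $n$. The continued fraction in $\hat S_\infty(t)$ has a depth that grows with the number of deaths.

## 3 Some Lemmas and their proofs

The first three lemmas are deterministic.

***Lemma 3.1.*** For a finite pair, (2.4) has a unique bounded solution $\rho$, and $\rho\ge0$. The functions (2.5) built from it solve (2.7), and
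$$\mathcal E(Q)=H(t)-H(0)=\rho(0)+\frac{\{1-\Gamma(0)\}^2}{J_1+\lambda}.\tag{3.1}$$
With TV denoting total variation,
$$|H|\le c(t),\quad \mathrm{TV}(H)\le2c(t);\qquad H(x)\ge0,\quad c(t,x]\int_x^bH\,dm\le c(t)\quad(x\ge t).\tag{3.2}$$

***Proof of Lemma 3.1.*** On each of the two intervals, solve the linear Volterra system
$$q(x)=1+\int_x^{x^*}p\,dm,\qquad p(x)=\int_{(x,x^*)}q\,dc.$$
Then $q\ge1$, $p\ge0$, and $\rho=p/q$ solves (2.4). Uniqueness follows from Gronwall's inequality.

We have $d\Gamma=\rho\Gamma\,dm$ and $d\rho=\rho^2dm-dc$. Differentiating (2.5) gives $dQ=H\,dm$ and $dH=Q\,dc$ on each interval. The constants give
$$Q(0)=1,\quad Q(b-)=0,\quad Q(t)=-\lambda k_1,\quad Q(t-)-Q(t)=1,\quad H(t-)=H(t)=k_1.$$
This is (2.7). Integrating $d(HQ)=Q^2dc+H^2dm$ over the two intervals, and using $H(0)=k_1\Gamma(0)-\rho(0)$, gives (3.1).

By (3.1) and the Cauchy–Schwarz inequality,
$$\int Q^2dc\le\int_0^t|Q|\,dc\le\Big\{c(t)\int Q^2dc\Big\}^{1/2}.$$
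So the variation of $H$ on $[0,t]$ is at most $c(t)$. On $[t,b)$, (2.5) shows that $H\ge0\ge Q$, so $H$ and $|Q|$ are nonincreasing there. Since $\int H\,dm=0$, $H$ takes a nonpositive value on $[0,t]$. This gives the first two bounds. The last follows from $|Q(x)|\,c(t,x]\le H(t)-H(x)$. $\Box$

***Lemma 3.2.*** Consider a finite pair, and put $\rho=\rho_\infty$ and $\theta_j=(5/6)^{2^j}$. Then
$$\rho\le\rho_j\le\rho/(1-\theta_j),\qquad j\ge0.$$
For $j\ge1$, the functions $(H_j,Q_j)$ built from $\rho_j$ are those of Lemma 3.1 for the pair $(c_j,m)$. With $\varepsilon_j=\theta_{j-1}/(1-\theta_{j-1})$,
$$\mathcal E(Q_j)\le(1+4\varepsilon_j^4)\,\mathcal E(Q_\infty).$$

***Proof of Lemma 3.2.*** Suppose that $dq=h\,dm$ on $[x,x^*)$, with $h\in L_2(m)$. Integrating $d(\rho q^2)$ gives
$$\int_{(x,x^*)}q^2dc+\int_x^{x^*}h^2dm=\rho(x)q^2(x)+\int_x^{x^*}(h+\rho q)^2dm.\tag{3.3}$$
For $q_x(y)=\exp(-\int_x^y\rho\,dm)$ we also have
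$$-\frac{dq_x}{dm}(y)=\rho(y)q_x(y)=\int_{(y,x^*)}q_x\,dc\le\rho(x).\tag{3.4}$$

We begin with $j=0$. Fix $x$, and write $r=\rho(x)$ and $\bar\gamma=c(x,x^*)$. We may assume that $\bar\gamma>0$, so that $0<r\le\bar\gamma$. For $0<\gamma<\bar\gamma$, let $y$ be the first point with $c(x,y]\ge\gamma$, and put $\pi(\gamma)=m(x,y)$. A change of variables, with exact integration across each atom of $c$, shows that
$$\rho_0(x)=3\int_0^{\bar\gamma}\{1+\gamma\pi(\gamma)\}^{-2}d\gamma.$$
In (3.3), let $q$ fall from 1 at $x$ to 0 at $y$, linearly in $m$, and vanish afterwards. This gives $r\le\gamma+1/\pi(\gamma)$. By (3.4), $q_x\ge1-r\pi(\gamma)$ on $[x,y]$, and hence $r\ge\gamma\{1-r\pi(\gamma)\}$. With $z=\gamma/r$, these two inequalities give
$$(1-z)_+^2\le\{1+\gamma\pi(\gamma)\}^{-2}\le\min(1,z^{-2}).$$
Integration yields $r\le\rho_0(x)\le6r$.

Next take $q(y)=\exp(-\int_x^y\rho_j\,dm)$ in (3.3). The left side is $\rho_{j+1}(x)$. If $0\le\rho_j-\rho\le\theta_j\rho_j$, then
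$$0\le\rho_{j+1}(x)-\rho(x)=\int_x^{x^*}(\rho_j-\rho)^2q^2dm\le\theta_j^2\rho_{j+1}(x).$$
The first assertion follows by induction. It implies that $|\rho_j-\rho_{j-1}|\le\varepsilon_j\rho$.

Differentiating (2.3) gives
$$-d\rho_j=dc+(\rho_{j-1}^2-2\rho_{j-1}\rho_j)\,dm=dc_j-\rho_j^2\,dm.$$
So $\rho_j$ solves (2.4) exactly for $(c_j,m)$. This is the second assertion.

For the last one, put $\mathcal D(q)=\int(\rho_j-\rho_{j-1})^2q^2dm$. By (3.3) on the two intervals, the norms in $L_2(m)$ satisfy
$$\|\rho q\|\le\|h+\rho q\|+\|h\|\le2\mathcal E(q)^{1/2}.$$
Hence $0\le\mathcal D\le4\varepsilon_j^2\mathcal E$. So the symmetric form $\mathcal D-2\varepsilon_j^2\mathcal E$ has norm at most $2\varepsilon_j^2$ with respect to $\mathcal E$.

The function $q=Q_j-Q_\infty$ is continuous and vanishes at $0$ and $b$. Integration by parts gives $\mathcal E(Q_\infty,q)=0$ and $(\mathcal E+\mathcal D)(Q_j,q)=0$. Therefore
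$$\mathcal E(q)\le-\mathcal D(Q_\infty,q)=-(\mathcal D-2\varepsilon_j^2\mathcal E)(Q_\infty,q)\le2\varepsilon_j^2\,\mathcal E(Q_\infty)^{1/2}\mathcal E(q)^{1/2}.$$
The result follows from $\mathcal E(Q_j)=\mathcal E(Q_\infty)+\mathcal E(q)$. $\Box$

***Lemma 3.3.*** Assume (A3). For the population pair, (2.2) and (2.3) define locally bounded functions on $[0,\tau)$. For $1\le j\le\infty$, problem (2.7) with $c_j$ has a unique bounded solution, and it satisfies (3.2) with $c_j$.

Moreover, let $(c_n,m_n)$ be finite pairs on $[0,b_n)$ such that

- $b_n\le\tau$ and $b_n\to\tau$;
- $dm_n/dF_A\to1$ uniformly on $[0,b_n)$;
- $c_n\to c$ locally uniformly on $[0,\tau)$, and $c_n(b_n-)\to c(\tau-)\le\infty$.

Then $c_{j,n}\to c_j$ locally uniformly, $H_{j,n}\to H_j$ pointwise and boundedly, and $Q_{j,n}\to Q_j$ uniformly.

***Proof of Lemma 3.3.*** Restrictions of the population pair provide one such sequence, so we prove all assertions together.

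We have $\rho_{j,n}\le6\rho_{\infty,n}$, and $\rho_{\infty,n}\le c_n(t)$ on $[0,t)$. For $\beta<\beta'<\tau$, a linear test function in (3.3) gives $\rho_{\infty,n}\le c_n(\beta')+1/m_n(\beta,\beta')$ on $[t,\beta]$. Thus the $\rho_{j,n}$ are locally bounded, uniformly for large $n$.

We show by induction on finite $j$ that $\rho_{j,n}\to\rho_j$ pointwise. The parts of (2.2) and (2.3) up to any $\beta<\tau$ converge, by the hypotheses and bounded convergence. This settles $x<t$. For $t\le x<\beta$, the part of (2.2) beyond $\beta$ is at most
$$3\min\Big\{c_n(\beta,b_n),\ \frac1{c_n(x,\beta]\,m_n(x,\beta)^2}\Big\}.$$
By Lemma 3.2, the corresponding part of (2.3) is at most $6q_x^2(\beta)\rho_{\infty,n}(\beta)$. By (3.4), this is at most
$$6\min\Big\{c_n(\beta,b_n),\ \frac{\rho_{\infty,n}^2(x)}{c_n(x,\beta]}\Big\}.$$
Let $n\to\infty$ and then $\beta\uparrow\tau$. In both minima, the first entry tends to zero if $c(\tau-)<\infty$, and the second does otherwise. So the population integrals are finite and are the limits. Consequently $c_{j,n}\to c_j$ locally uniformly.

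By (3.2) and Helly's theorem, every subsequence of $H_{j,n}$ has a further subsequence converging pointwise and boundedly. Along it, $Q_{j,n}$ converges uniformly. Since $c_j$ is continuous, (2.7) and (3.2) pass to the limit.

The difference of two bounded solutions solves the homogeneous Volterra system with $Q(0)=0$. Its $H$ component is thus a constant multiple of a function that is at least 1. As its mean is zero, it vanishes. This proves uniqueness, and hence convergence of the whole sequence. $\Box$

***Lemma 3.4.*** Assume (A3). For every $\beta<\tau$, $\sup_{x\le\beta}|U(x)-\bar U(x)|=o_P(n^{-1/2})$. Also
$$\sup_{x<b_n}|U(x)|=o_P(1),\qquad \sup_{t\le x<b_n}\frac{|U(x)|}{\{1+\hat c(t,x]\}^{2/3}}=O_P(n^{-1/2}).\tag{3.5}$$
The pairs $(\hat c,\hat F_A)$ satisfy the hypotheses of Lemma 3.3 in probability.

***Proof of Lemma 3.4.*** The martingale $\bar M$ has predictable variation $n^{-1}\int\bar R\,d\Lambda$, and
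$$U(x)-\bar U(x)=\int_0^x(\bar R^{-1}-R^{-1})\,d\bar M-\int_0^xI(\bar R=0)\,d\Lambda.$$
The last integral has mean $\int_0^x(1-R)^nd\Lambda\le c(x)/n$. Since $n\bar R(x)$ is binomial, $E\bar R^{-1}\le2/R$ and $nP(\bar R<R/2)\to0$. Thus
$$E\{(\bar R^{-1}-R^{-1})^2\bar R\}\qquad\text{and}\qquad E\{|\bar R^{-2}-R^{-2}|\bar R\}$$
are bounded by $3/R$ and tend to zero pointwise.

Dominated convergence and Doob's inequality now give the first assertion. Dominated convergence also gives $E\int_0^\beta|\bar R^{-2}-R^{-2}|\,d\bar N\to0$. With the law of large numbers, $\hat c\to c$ uniformly on $[0,\beta]$ in probability. If $c(\tau-)<\infty$, the same argument works on $[0,\tau)$.

We have $\sup|\bar R-R|=O_P(n^{-1/2})$, and $R$ is positive and continuous on $(0,\tau)$. Hence $b_n\to\tau$ in probability, and clearly $b_n\le\tau$. With probability tending to one, $1/2\le\bar R/R\le2$ on $(t,b_n)$. On that event,
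$$c(t,b_n)\le4n^{1/2}\int R\,d\Lambda\le4n^{1/2}.$$

Put $W(x)=\{1+c(t,x]\}^{2/3}$. The martingale $\int_t^x(W\bar R)^{-1}d\bar M$ has variance at most $2n^{-1}\int_t^\tau W^{-2}dc\le6/n$. Doob's inequality and integration by parts, as in Gill (1983), give
$$\sup_{t\le x<b_n}|U(x)|/W(x)=O_P(n^{-1/2}).$$
Therefore $\sup_{x<b_n}|U|=O_P(n^{-1/6})$. It follows that $d\hat F_A/dF_A=e^{-U}/\int_0^{b_n}e^{-U}dF_A$ tends uniformly to 1 in probability.

Finally, for $t<x<b_n$,
$$\hat c(t,x]=\int_t^x\bar R^{-1}d\Lambda+\int_t^xI(\bar R\ge n^{-1/4})\bar R^{-2}d\bar M.$$
The last martingale has variance at most $E\int\bar R\,d\Lambda\le1$. So $\hat c(t,x]\ge c(t,x]/2-O_P(1)$ uniformly in $x$, which completes (3.5). $\Box$

The remaining lemmas concern formulas. From now on, $F\in\mathcal S$ and $G$ is piecewise smooth. A functional $\Upsilon(\phi)$ has *kernel* $K$ of order $N$ if
$$\frac{\partial^N}{\partial\varepsilon_1\cdots\partial\varepsilon_N}\Upsilon\Big(\sum_i\varepsilon_i\phi_i\Big)\Big|_{\varepsilon=0}=\int K(x_1,\dots,x_N)\prod_i\phi_i(x_i)\,dx_i$$
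for all $\phi_i\in C_c^\infty(\alpha,\beta)$. The kernel of order zero is $\Upsilon(0)$.

Call a function $K(\xi,x)$ *$D$-simple* if it is a finite sum of terms with two properties:

- the term is a smooth function of $(\xi,x)$ times finitely many indicators $I(\ell>0)$, $I(\ell\ge0)$ or $I(\ell=0)$, with each $\ell$ affine in $(\xi,x)$;
- there is a rooted forest on the variables $x_i$, with no chain of more than $D$ vertices, in which the $x$-variables of each $\ell$ form a chain.

A chain is a set of vertices lying on one path from a root. The forest may depend on the term, and the parameters $\xi$ are unrestricted. When there are no $x$-variables, we call $K$ *piecewise smooth*.

***Lemma 3.5.*** If $e$ is a formula of depth $d$, then $e(\xi;P_{F_\phi})$ has $8^d$-simple kernels of all orders. So does any smooth function of it, $\int\phi$ and $\int x\phi$.

***Proof of Lemma 3.5.*** We use four facts.

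(a) A smooth function of piecewise smooth functions is piecewise smooth. To see this, split according to the signs of all the affine functions involved.

(b) A product of $D$-simple functions in disjoint sets of $x$-variables is $D$-simple, by taking the union of the forests. Affine substitutions among the parameters also preserve the property.

(c) Turning a parameter into an $x$-variable gives a $(D+1)$-simple function. Put the new variable above all the roots.

(d) Integrating a parameter $z$ over a bounded interval gives a $2D$-simple function.

To prove (d), consider one term. It integrates to zero if it contains an equality involving $z$. Otherwise $z$ is confined between affine lower limits $L_i$ and upper limits $U_k$, which include the limits of integration. Let $\Psi$ be a smooth antiderivative in $z$ of the smooth factor. Apart from the indicators free of $z$, the integral is
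$$I(\max L_i<\min U_k)\{\Psi(\min U_k)-\Psi(\max L_i)\}.$$
Split the first part according to the first index $k$ that attains the minimum. Each new indicator compares $U_k$ with one other limit. The function $U_k$ contains at most $D$ of the $x$-variables. Move them into a chain above all the roots, keeping the ancestor relation among the others. This forest suits the new term, and its chains have at most $2D$ vertices. The second part is treated in the same way.

By (b) and (d), integration of a parameter against $F$, or against the law of $\min(C,\tau)$, also at most doubles $D$.

We now use induction on the formula. At each step it is smooth in $\varepsilon$, with derivatives bounded for bounded $\xi$ and small $\varepsilon$, so we may differentiate under the integrals. For (F1), the kernels of positive order vanish. For (F2), the chain rule gives a sum, over partitions of the $x$-variables, of products covered by (a) and (b). This also proves the last sentence of the lemma. Lebesgue integrals are covered by (d).

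For the remaining rule, replace $C$ by $\min(C,\tau)$, which does not change the data. Then
$$\int e(\xi,z)\,P_{F_\phi}(dz)=\mu_\phi^{-1}\int\bar e(\xi,y)\{dF(y)+\phi(y)dy\},$$
where
$$\bar e(\xi,y)=\int\!\!\int_0^\tau I(a\le y)\big\{I(y\le a+v)e(\xi,a,y,1)+I(y>a+v)e(\xi,a,a+v,0)\big\}\,da\,dG(v).$$
If $e$ has $D$-simple kernels, then $\bar e$ has $4D$-simple kernels. The integral against $dF$ has $8D$-simple kernels. By (c), the integral against $\phi\,dy$ has $(4D+1)$-simple kernels. The kernels of $\mu_\phi^{-1}$ are smooth, so (b) completes the induction. $\Box$

***Lemma 3.6.*** Every formula $e$ has a Gâteaux derivative in $P$ given by a formula $\dot e$. For $P=P_F$, uniformly for bounded $\xi$,
$$e(\xi;P_n)=e(\xi;P)+\int\dot e(\xi,z;P)(P_n-P)(dz)+O(n^{-1}\log\log n)\quad a.s.$$

***Proof of Lemma 3.6.*** Take $\dot e=0$ for (F1), use the chain rule for (F2), and differentiate under Lebesgue integrals. The derivative of $\int e(\xi,z')P(dz')$ is $e(\xi,z)+\int\dot e(\xi,z',z)P(dz')$. By Lemma 3.5 with order zero, all these functions are piecewise smooth at $P_F$.

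On a box, a smooth function is a signed mixture of indicators of orthants: multiply it by a smooth cut-off and integrate its mixed derivative. Hence a piecewise smooth function is a signed mixture of indicators of polyhedra with boundedly many faces. The total mass of the mixture is bounded for bounded $\xi$.

We use the law of the iterated logarithm of Arcones and Giné (1995). Over a measurable, uniformly bounded VC-subgraph class, canonical $U$-processes of order $k$ are uniformly $O\{(n^{-1}\log\log n)^{k/2}\}$ almost surely. It applies to the above indicators and their symmetrizations. Diagonal terms contribute $O(n^{-1})$ when $k=2$. So the integral of a piecewise smooth function against $(P_n-P)^{\otimes k}$ has this order for $k=1,2$, uniformly for bounded $\xi$.

The lemma now follows by induction. For (F2), use Taylor's formula and $k=1$. Lebesgue integration preserves the expansion. Integration against $P_n$ adds only the term $\iint\dot e\,d(P_n-P)^{\otimes2}$, which is the case $k=2$. $\Box$

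It remains to define the iterated jump. Let $N=2^D$, and index the variables by words $\omega\in\{+,-\}^D$. A *node* is a word of length less than $D$, possibly empty. The variable $x_\omega$ lies *under* a word $v$ if $\omega$ begins with $v$. Introduce the Haar coordinates $y$ and $(u_v)$ by
$$x_\omega=y+\sum_{i=1}^D\omega_i\,u_{\omega_1\cdots\omega_{i-1}}.$$
List the nodes as $v_1,\dots,v_{N-1}$ in order of increasing length. For $x_0\in(\alpha,\beta)$, a small $\delta>0$ and signs $\sigma=(\sigma_v)$, let
$$O_\sigma=\{|y-x_0|<\delta,\quad 0<\sigma_{v_1}u_{v_1}<\delta,\quad 0<\sigma_{v_{i+1}}u_{v_{i+1}}<\delta\sigma_{v_i}u_{v_i}\text{ for all }i\}.$$
This open set has $(x_0,\dots,x_0)$ in its closure. Suppose that, for small $\delta$, $K$ agrees almost everywhere on each $O_\sigma$ with a function $K^\sigma$ that is smooth near this point. The Taylor series of $K^\sigma$ at the point is then determined by $K$. The *iterated jump* of $K$ at $x_0$ is the Taylor series of
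$$\sum_\sigma\Big(\prod_v\sigma_v\Big)K^\sigma.$$

***Lemma 3.7.*** For a $D$-simple function of $2^D$ variables, the iterated jump exists and is zero at all but finitely many $x_0$.

***Proof of Lemma 3.7.*** It suffices to treat one term. Write each of its affine functions as $\ell=\gamma_0+\gamma y+\sum_v\gamma_vu_v$. After excluding finitely many $x_0$, either $\gamma_0+\gamma x_0\ne0$ or $\gamma_0=\gamma=0$. Take $\delta$ small. In the first case, or if $\ell\equiv0$, the sign of $\ell$ is the same on all the $O_\sigma$. Otherwise its sign on $O_\sigma$ is that of $\gamma_v\sigma_v$, where $v$ is the first node with $\gamma_v\ne0$. We then say that $\ell$ *marks* $v$.

Let $n_v$ be the sum of the coefficients in $\ell$ of the variables under $v$. Then
$$n_\emptyset=\gamma,\qquad n_{v+}+n_{v-}=n_v,\qquad n_{v+}-n_{v-}=\gamma_v.$$
If $\ell$ marks $v$, these relations give $n_v=0$ and $n_{v\pm}=\pm\gamma_v/2\ne0$. So $\ell$ contains a variable under $v+$ and a variable under $v-$. These two variables are comparable in the forest.

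Suppose that every node is marked. We claim that the variables under a word of length $D-i$ include a chain of $i+1$ vertices, and include a top variable that is an ancestor of all the others. This is clear for $i=0$. For the induction step, take the top variables under $v+$ and $v-$. The lower member of the comparable pair descends from both, so the two tops are comparable. The higher one is a top for $v$, and it extends the chain in the other half by one vertex. For $i=D$ we obtain a chain of $D+1$ vertices, which is impossible.

Hence some node $v$ is unmarked. The term's $K^\sigma$ does not depend on $\sigma_v$, and the signed sum vanishes. $\Box$

***Lemma 3.8.*** Suppose that $G$ is smooth and positive near $[\alpha,\beta]$. For every $D\ge1$, the functional $\eta(t)$ defined by (2.12) has a kernel of order $2^D$ whose iterated jump is nonzero at every $x_0\in(\alpha,\beta)$.

***Proof of Lemma 3.8.*** Consider the vector fields
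$$X=\partial_s,\qquad \mathcal V_x=-f(x)\partial_s+\Big\{s\eta^2-\frac{2\eta}{w(x)}+\frac{G(x)}{sw^2(x)}\Big\}\partial_\eta.$$
Let $\Psi_x$ be the flow of $\mathcal V$ from time $\beta$ to time $x$, defined near the initial state $p_0$. Put $X_x=\Psi_x^*X$, and let $g$ be the $\eta$-coordinate of $\Psi_t$. Write the solution of (2.12) as $\Psi_x(p(x))$. Then $p'=-\phi(x)X_x(p)$, $p(\beta)=p_0$ and $\eta(t)=g(p(t))$.

For every smooth $k$,
$$k(p(x))=k(p_0)+\int_x^\beta\phi(y)(X_yk)(p(y))\,dy.$$
Iterating this identity gives the Volterra expansion (cf. Lesiak and Krener, 1978). The kernel of order $N$ is
$$(X_{x_{(N)}}\cdots X_{x_{(1)}}g)(p_0),\qquad x_{(1)}<\dots<x_{(N)}.$$

Take $\delta<1/2$. On $O_\sigma$, all variables under $v+$ exceed all those under $v-$ if $\sigma_v=+$, and the order is reversed if $\sigma_v=-$. The signed sum is therefore $(\mathcal B_\emptyset g)(p_0)$, where
$$\mathcal B_\omega=X_{x_\omega},\qquad \mathcal B_v=[\mathcal B_{v+},\mathcal B_{v-}].$$
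We call $\mathcal B_\emptyset$ a balanced bracket of height $D$. Suppose that the iterated jump at $x_0$ is zero. Then every balanced bracket of height $D$ in the derivatives $\partial_x^iX_x|_{x=x_0}$ annihilates $g$ at $p_0$.

For a time-dependent field $W$, we have $\partial_x(\Psi_x^*W)=\Psi_x^*(\nabla W)$, where $\nabla W=\partial_xW+[\mathcal V_x,W]$. In particular,
$$[X_x,\partial_xX_x]=\Psi_x^*W,\qquad W=[X,[\mathcal V_x,X]]=-\frac{2G(x)}{s^3w^2(x)}\partial_\eta.$$
By Leibniz's rule, each $\Psi_{x_0}^*(\nabla^iW)$ is a linear combination of brackets of two derivatives of $X_x$. So, at time $x_0$, every balanced bracket of height $D-1$ in $W$, $\nabla W$ and $\nabla^2W$ annihilates $g\circ\Psi_{x_0}^{-1}$ at $\Psi_{x_0}(p_0)$.

These three fields have the form (polynomial in $\eta$)$\,\partial_\eta$. The only part of $\nabla$ that raises the degree is the bracket with $s\eta^2\partial_\eta$, and
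$$[\eta^2\partial_\eta,\partial_\eta]=-2\eta\partial_\eta,\qquad[\eta^2\partial_\eta,\eta\partial_\eta]=-\eta^2\partial_\eta,\qquad[\partial_\eta,\eta\partial_\eta]=\partial_\eta.$$
Since $G(x_0)>0$, their degrees on the line $s=S(x_0)$ are exactly 0, 1 and 2. They are tangent to this line, so their brackets can be computed on it. There they span the Lie algebra with basis $\partial_\eta,\eta\partial_\eta,\eta^2\partial_\eta$. By the last display this algebra equals its own commutator algebra, so its balanced brackets of any height span it.

It follows that $\partial_\eta(g\circ\Psi_{x_0}^{-1})=0$ at $\Psi_{x_0}(p_0)$. But the variational equation of (2.12) shows that this derivative equals
$$\exp\Big\{-\int_t^{x_0}\Big(2s\eta-\frac2w\Big)dx\Big\}>0.$$
This contradiction proves the lemma. $\Box$
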